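# The Entropy Regularization Bound Fails for Networks with Two Basis Functions per Data Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy regularization criterion bounds the error of a large margin classifier by roughly $U/m$, where $U$ is the entropy of the model observed on the $m$ training points. We ask how far it extends to basis functions that are attached to those points. For every large $m$ we construct a regularization network with two nearly identical functions per point. With high probability it fits the sample with a margin, has only one non-negligible singular value and has $U=O(\sqrt{m\log m})$, yet its error is arbitrarily close to 1. Two is the smallest number for which this can happen: with one arbitrary function per point, a network that fits the sample with a margin has error $O(\sqrt{(U+1)/m})$ at any fixed confidence. For weight decay and sparsity regularization, a nearly linear bound holds for any number of functions per point.

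## 1 INTRODUCTION

Smola, Shawe-Taylor, Schölkopf and Williamson [16] bound the error of a basis function expansion through the spectrum of its design matrix. They treat weight decay, sparsity regularization and regularization networks alike, and they stress that nearly dependent basis functions are discounted automatically. The underlying theory of observed covering numbers [15, 2] concerns classes fixed before sampling. However, the Support Vector (SV) and linear programming machines mentioned in [16] place their basis functions at the training points, and so do most radial basis function networks.

General bounds for sample dependent classes need control of the models arising from a larger, unobserved sample [4, 10, 13], or a stability assumption [6]. Analyses of coefficient regularization such as [18] use prior bounds on the kernel. To our knowledge it has not been decided whether the observed matrices alone suffice for arbitrary functions centred at the data.

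We show that the answer depends on the regularizer and on the number of functions per point. Our main result is a regularization network with two functions per point, for which the bound of [16] tends to 0 while the true error is nearly 1. We then prove that such a failure cannot occur with one function per point, nor with the other two regularizers. The threshold at two has a geometric cause: a polytope with $m$ facets in dimension $t$ has at most about $(m/t)^{t/2}$ vertices.

## 2 THE CRITERION

Let $X=(z_1,\dots,z_m)$ consist of independent examples $z_i=(x_i,y_i)$ from a distribution $D$ on $\mathcal X\times\{-1,1\}$. Fix a threshold $b\in\mathbb R$. The error of a real function $f$, and its number of margin errors at level $\gamma>0$, are

$$R(f):=D\{y(f(x)-b)\le 0\},\qquad k_\gamma(f):=\#\{i: y_i(f(x_i)-b)<\gamma\}.$$

The *observed set* of a model $\mathcal F_X$ is $\{(f(x_1),\dots,f(x_m)):f\in\mathcal F_X\}$. The *observed entropy* $U_X(\rho)$ is the logarithm of the least number of $\ell_\infty^m$ balls of radius $\rho$ that cover this set. We write $\log$ for the binary logarithm and $C$ for absolute constants. As usual, suprema over function classes are assumed measurable.

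Theorem 1 of [16] states that, with confidence $1-\delta$, a function of the model with $k_\gamma(f)=0$ satisfies

$$R(f)=O\!\left(\frac{(U+\log(2/\delta))\log^2 m}{m}\right). \tag{1}$$

Here $U$ is the first index at which the observed dyadic entropy numbers drop to $\gamma/8.001$. In our notation, $U_X(\gamma/5)-1\le U\le U_X(\gamma/50)+2$.

## 3 THE BASIC PROBLEM

A *centred dictionary* attaches a finite list of $\nu(z)\ge0$ real functions to each possible example $z$. The dictionary, the threshold $b$ and a radius $\Lambda>0$ are fixed before sampling, and they may depend on $m$. No symmetry, positivity or boundedness is required.

Let $f_1,\dots,f_n$ be the functions attached to the examples of $X$. Let $V_X$ be their span, and let $F_{ij}:=f_j(x_i)$ be the design matrix. The three models of [16] take the following form.

**Example 1 (Weight Decay)** *$\mathcal F_X=\{\sum_j\alpha_jf_j:\|\alpha\|_2\le\Lambda\}$.*

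**Example 2 (Sparsity Regularization)** *$\mathcal F_X=\{\sum_j\alpha_jf_j:\|\alpha\|_1\le\Lambda\}$.*

**Example 3 (Regularization Networks)** *$\mathcal F_X=\{f\in V_X:\|Pf\|\le\Lambda\}$, where $P$ is a fixed linear operator into a Hilbert space. Equivalently $\alpha^\top Q\alpha\le\Lambda^2$, with $Q_{ij}=\langle Pf_i,Pf_j\rangle$. If $Q$ is positive definite, the observed set is an ellipsoid. Its semi-axes $s_1\ge s_2\ge\dots$ are the singular values of $\Lambda FQ^{-1/2}$.*

For an SV machine $Q=F$, and the observed set coincides with that of a fixed ball in a reproducing kernel Hilbert space. The dependence on the sample is then harmless. For other choices of $Q$, the fixed ball $\{\|Pf\|\le\Lambda\}$ can have a much larger observed set than $\mathcal F_X$.

If models could depend on the sample arbitrarily, (1) would fail trivially: take the single function that indicates the training points. The examples above are far more rigid. They can memorize the sample with narrow bumps, but then the $m$ heights of the bumps can normally be varied, and the entropy is at least of order $m$.

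To deceive the criterion, the regularizer must lock the heights together while keeping all of them positive. Penalizing polynomial moments does lock them, to the weights of a divided difference. With one function per point these weights alternate in sign. With two functions per point they are squared. The same use of double zeros makes cyclic polytopes neighborly [8].

## 4 COUNTING ARGUMENTS

This section collects three tools for the error bounds of Section 6.

Fix an integer $t\ge1$ and a set $Z'$ of examples, and put $R'(f):=D\{z\in Z':y(f(x)-b)\le0\}$. Call a pair $(f,\gamma)$ *admissible* for $X$ if

$$f\in\mathcal F_X,\qquad k_\gamma(f)\le t,\qquad U_X(\gamma/5)\le t.$$

Let $Y$ be a sequence of $m+t$ examples. Call a set $T$ of $t$ indices *bad* if its examples lie in $Z'$ and some pair $(f_T,\gamma_T)$ admissible for $Y\setminus T$ errs on all of them.

Our first tool uses a ghost sample consisting only of errors. This device appears in [3, 9, 11].

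**Proposition 1** *Suppose that no $Y$ has more than $M^t$ bad sets. Then with probability at least $1-4^{-t}$, every pair admissible for $X$ satisfies $R'(f)\le 4Mt/m$.*

**Proof** Let $r(X)$ be the supremum of $R'(f)$ over admissible pairs, or 0 if there are none. Append $t$ independent examples to $X$. Given $X$, they form a bad set with probability at least $r(X)^t$. By exchangeability,

$$\mathbf E\,r(X)^t\le M^t\Big/\binom{m+t}{t}\le (Mt/m)^t .$$

Markov's inequality gives the claim. ∎

The second tool is a form of the Clarkson–Shor bound [5], which rests on the Upper Bound Theorem [12]. We need its dependence on the dimension, so we include a proof. It uses Seidel's argument [14] for counting vertices.

**Proposition 2 (Shallow sets)** *Let $\ell_1,\dots,\ell_m$ be affine functions on $\mathbb R^t$, where $1\le t\le m$. Call $S\subseteq\{1,\dots,m\}$ shallow if at some point $w$ we have $\ell_i(w)<0$ for all $i\in S$, and $\ell_i(w)>0$ for all but at most $2t$ of the $m$ indices. There are at most $2\cdot64^t(6em/t)^{t/2}$ shallow sets.*

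**Proof** Choose one witness $w$ for each shallow set. Add $t+1$ affine functions that are positive at all witnesses and whose common nonnegativity region is a simplex. There are now at most $3m$ functions. Perturb them slightly, preserving the simplex and the strict inequalities at the witnesses, so that any $t$ gradients are independent and no $t+1$ functions have a common zero.

For a witness $w$, impose $\ell_i\ge0$ where $\ell_i(w)>0$, and $\ell_i\le0$ for all other $i$. This defines a nonempty bounded polytope. At a vertex $v$ of it, exactly $t$ functions vanish and at most $2t$ are negative. Call any point with these two properties *low*. The shallow set of $w$ is contained in $\{i:\ell_i(v)\le0\}$, which has at most $3t$ elements. Hence each low point accounts for at most $8^t$ shallow sets.

Keep each function independently with probability $1/2$, and let $\Pi$ be the polyhedron on which all kept functions are nonnegative. A low point is a vertex of $\Pi$ with probability at least $8^{-t}$. It remains to bound the number of vertices of $\Pi$.

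Fix a generic linear functional $\varphi$. At a vertex $v$ of $\Pi$ with tight set $I$ we can write

$$\varphi-\varphi(v)=\sum_{i\in I}\lambda_i\ell_i,\qquad\text{all }\lambda_i\ne0 .$$

Choose $J\subset I$ of size $\lfloor t/2\rfloor$ so that the $\lambda_i$ with $i\in I\setminus J$ have a common sign. Then $v$ is the unique minimizer or the unique maximizer of $\varphi$ on $\Pi\cap\{\ell_j=0,\ j\in J\}$. Thus $\Pi$ has at most $2\binom{3m}{\lfloor t/2\rfloor}\le2(6em/t)^{t/2}$ vertices. ∎

The third tool is a standard consequence of the spread lemma.

**Proposition 3 (Alweiss, Lovett, Wu and Zhang [1]; Frankston, Kahn, Narayanan and Park [7])** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal A$ be a nonempty finite family of $s$-element sets, where $1\le s\le t$, and put $\kappa:=C_0\log(2t)$. If every nonempty set $S$ is contained in at most $\kappa^{-|S|}|\mathcal A|$ members, then $\mathcal A$ has two disjoint members.*

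## 5 THE MAIN RESULT

Take $\mathcal X=\mathbb R$ and any smoothness penalty of the form

$$\|Pf\|^2=\sum_{l=0}^{L}\beta_l\int|f^{(l)}(x)|^2dx,\qquad L\ge1,\quad\beta_l\ge0,\quad\beta_L>0. \tag{2}$$

The cubic spline penalty is one instance.

**Theorem 1** *There are absolute constants $C$ and $m_0$ such that the following holds. Let $P$ be as in (2), $m\ge m_0$, $0<\varepsilon<1$ and $\nu\in\{1,2\}$. Let $x$ be uniform on $[0,1]$ and $y=1$. Then there are a centred dictionary with $\nu$ smooth functions per example, a radius $\Lambda$, and a number $\gamma=b>0$, such that with probability at least $1-1/m$ the regularization network has these properties.*

1. *$Q$ is positive definite, $s_2\le\varepsilon\gamma/100$, and*
$$U_X(\gamma/50)\le C\sqrt{m\log m}. \tag{3}$$
2. *Every $f\in\mathcal F_X$ has $R(f)\ge1-\varepsilon$.*
3. *If $\nu=2$, some $f\in\mathcal F_X$ has $k_\gamma(f)=0$. The two functions attached to an example differ by at most $\varepsilon$, and only on an interval of length $\varepsilon$ that carries no data.*
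4. *If $\nu=1$, some $f\in\mathcal F_X$ has $k_\gamma(f)=\lfloor m/2\rfloor$.*

For $\nu=2$ and fixed $\delta$, the right-hand side of (1) is therefore $O(m^{-1/2}\log^{5/2}m)$, while the error is at least $1-\varepsilon$. The two functions are near-duplicates in both of the senses discussed in [16, Section 3].

**Proof** We select a set of typical samples, describe the moment conditions, and then build those conditions into the dictionary.

*Typical samples.* Put

$$u_i:=\cos\pi x_i,\qquad \omega(s):=\prod_{i=1}^m(s-u_i),\qquad d_i:=2^{m-1}\omega'(u_i)=\prod_{j\ne i}2(u_i-u_j).$$

The function $G(s):=\ln|2\sin\pi s|$ has period 1, and it satisfies $\int_0^1G=0$ and $\int_0^1e^{|G|/2}<\infty$. Moreover,

$$\ln|2(u_i-u_j)|=G\!\left(\frac{x_i+x_j}2\right)+G\!\left(\frac{x_i-x_j}2\right).$$

As $x_j$ runs through $[0,1]$, the two arguments together run through one period. Given $x_i$, the variable $\ln|d_i|$ is thus a sum of $m-1$ independent variables $\zeta$ with $\mathbf E\zeta=0$ and $\mathbf Ee^{|\zeta|/4}\le\int_0^1e^{|G|/2}$. Bernstein's inequality gives absolute constants $C_1$ and $m_0\ge2$ such that

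$$\Pr\{|\ln|d_i||>C_1\sqrt{m\ln m}\}\le m^{-2}\qquad(m\ge m_0).$$

Set $B:=\exp(2C_1\sqrt{m\ln m})$ and

$$E:=\{(x_1,\dots,x_m)\in[0,1]^m:\ B^{-1}\le d_i^2\le B\ \text{ for all }i\}.$$

The set $E$ has probability at least $1-1/m$. It is compact, and on it the $u_i$ are distinct. Hence there is a $\Delta>0$ such that $|x_i-x_j|\ge\Delta$ for $i\ne j$ throughout $E$.

*Moment conditions.* For a sample in $E$, define a linear map $M_X:\mathbb R^{\nu m}\to\mathbb R^{\nu m-1}$ with coordinates $\mu_0,\dots,\mu_{\nu m-2}$ by

$$\mu_j=\sum_i a_iu_i^{\,j}\quad(\nu=1),\qquad\quad \mu_j=\sum_i\big(a_i\,j\,u_i^{\,j-1}+c_iu_i^{\,j}\big)\quad(\nu=2). \tag{4}$$

The term $ju^{j-1}$ is 0 for $j=0$. The number $\mu_j$ is the coefficient of $s^{-j-1}$ in the expansion at infinity of

$$\sum_i\frac{a_i}{s-u_i},\qquad\text{respectively}\qquad\sum_i\left(\frac{a_i}{(s-u_i)^2}+\frac{c_i}{s-u_i}\right).$$

By partial fractions, these expressions correspond bijectively to the quotients $q/\omega^\nu$ with $\deg q<\nu m$. All the $\mu_j$ vanish exactly when the quotient is $O(s^{-\nu m})$, that is, when $q$ is constant. So the kernel of $M_X$ is a line. It is spanned by a vector whose $a$-part is

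$$a_i^*=d_i^{-\nu},\qquad\text{and}\qquad B^{-1}\le|a_i^*|\le B. \tag{5}$$

In particular $M_X$ has full row rank. By compactness, its $\nu m-1$ singular values are at least some $\sigma>0$ throughout $E$.

*The dictionary.* Choose $\eta>0$ with $2\eta<\Delta$ and $2m\eta\le\varepsilon$. Let $h$ be a smooth function supported in $[-\eta,\eta]$ with $h(0)=1$. Put

$$\gamma=b:=\frac1{2B},\qquad\Lambda:=\sqrt m\,B\,\|Ph\|,\qquad A:=\frac{100\Lambda}{\varepsilon\gamma\sigma}.$$

Choose smooth functions $r_0,\dots,r_{\nu m-2}$ with disjoint supports in $[2,2+\varepsilon]$, such that $\|r_j\|_\infty\le\varepsilon$ and $\|Pr_j\|=A$. They exist because $L\ge1$: multiply a cutoff function of height $\varepsilon$ by a sufficiently fast sine wave, and scale down.

Let $\xi\in[0,1]$ and $u=\cos\pi\xi$. If $\nu=1$, attach to the example $(\xi,1)$ the function

$$g_\xi:=h(\cdot-\xi)+\sum_ju^jr_j .$$

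If $\nu=2$, attach the two functions

$$g_\xi:=h(\cdot-\xi)+\sum_jju^{j-1}r_j,\qquad \tilde g_\xi:=g_\xi+\sum_ju^jr_j .$$

These two differ only on $[2,2+\varepsilon]$, and there by at most $\varepsilon$. None of our choices depends on the sample.

*Verification.* Fix a sample in $E$. The members of $V_X$ are $f=\sum_ia_ig_{x_i}$ if $\nu=1$, and $f=\sum_i\big(a_ig_{x_i}+c_i(\tilde g_{x_i}-g_{x_i})\big)$ if $\nu=2$. In both cases

$$f=\sum_ia_ih(\cdot-x_i)+\sum_j\mu_jr_j ,$$

with $\mu$ given by (4). All terms have disjoint supports, so

$$f(x_i)=a_i,\qquad\|Pf\|^2=\|Ph\|^2\|a\|_2^2+A^2\|\mu\|_2^2. \tag{6}$$

A nonzero vector in the kernel of $M_X$ has $a\ne0$, by (5). Therefore $Q$ is positive definite.

If $\|Pf\|\le\Lambda$, then (6) gives $\|a\|_2\le\sqrt mB$ and $\|\mu\|_2\le\Lambda/A$. The second inequality places the coefficient vector within Euclidean distance $\Lambda/(A\sigma)=\varepsilon\gamma/100$ of the kernel of $M_X$. Thus the observed set lies in the ball of radius $\sqrt mB$, and within distance $\varepsilon\gamma/100$ of the line $\mathbb Ra^*$. This gives $s_2\le\varepsilon\gamma/100$.

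Points spaced $\gamma/50$ apart along that line cover the observed set at radius $\gamma/50$, even in the Euclidean norm. At most $100\sqrt mB/\gamma+2=200\sqrt mB^2+2$ of them are needed, which proves (3).

On $[0,1]$, every $f\in V_X$ vanishes outside a set of length at most $2m\eta\le\varepsilon$. Wherever it vanishes, $f-b<0$. This proves statement 2.

Finally, let $f^*$ correspond to the kernel vector in (5). It has $\mu=0$ and $\|a^*\|_2\le\sqrt mB$, so $f^*\in\mathcal F_X$. Whenever $a_i^*>0$ we have $f^*(x_i)-b\ge B^{-1}-b=\gamma$. For $\nu=2$, every $a_i^*=d_i^{-2}$ is positive. For $\nu=1$, the signs alternate along the ordered $u_i$, and the sign at the largest $u_i$ is positive. This proves statements 3 and 4. ∎

Since the cover is Euclidean, the order of magnitude in (3) is also obtained when $U$ is estimated from the spectrum by [16, Proposition 4].

The construction can be confined to part of the population.

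**Corollary 1** *Let $m_0\le m'\le m$, $0<\varepsilon<1$ and $\nu\in\{1,2\}$. There are a distribution and a regularization network in which a fraction $m'/m$ of the population carries $\nu$ functions and the rest carries none, such that the following holds with probability at least $1/(2m+2)$. We have $U_X(\gamma/50)\le C\sqrt{m'\log m'}$, and some $f\in\mathcal F_X$ satisfies*

$$R(f)\ge(1-\varepsilon)\frac{m'}m,\qquad k_\gamma(f)=\begin{cases}0,&\nu=2,\\ \lfloor m'/2\rfloor,&\nu=1.\end{cases}$$

**Proof** Use the dictionary and parameters of Theorem 1 for sample size $m'$. With probability $m'/m$, draw a positive example as in that theorem. Otherwise return $(x,y)=(-1,-1)$, and attach no function to this example. All dictionary functions vanish at $-1$, so it is classified with margin $b=\gamma$ and adds no entropy. The number of positive examples is binomial with mode $m'$, so it equals $m'$ with probability at least $1/(m+1)$. Conditionally on this event, apply Theorem 1. ∎

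With two functions per point, a bound valid at confidence $1-1/(3m+3)$ must therefore be at least of order $\min\{1,\,U^2/(m\log U)\}$ for large $U$.

## 6 ERROR BOUNDS

We now show that statement 3 of Theorem 1 needs both of its ingredients: two functions per point, and a regularizer that couples the coefficients. For $f\in\mathcal F_X$, $\gamma>0$ and $0<\delta<1$, write

$$\tau:=\big\lceil U_X(\gamma/5)+k_\gamma(f)+\log(2/\delta)\big\rceil .$$

**Theorem 2** *Consider a regularization network with any centred dictionary and any operator $P$. Let $p:=D\{z:\nu(z)\ge2\}$. With probability at least $1-\delta$, all $f\in\mathcal F_X$ and all $\gamma>0$ satisfy*

$$R(f)\le p+C\sqrt{\tau/m}. \tag{7}$$

*In particular, $R(f)\le C\sqrt{\tau/m}$ if each example carries at most one function.*

**Proof** Let $Z':=\{z:\nu(z)\le1\}$, so that $R(f)\le p+R'(f)$. Fix $t\le m$ and a sequence $Y$ of $m+t$ examples. We count its bad sets, assuming that there is at least one.

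Choose a pair $(f_T,\gamma_T)$ for each bad set. Let $T_0$ be a bad set whose margin $\gamma_0$ is smallest, and put $X_0:=Y\setminus T_0$. The observed set of $\mathcal F_{X_0}$ on $X_0$ has a cover of radius $\gamma_0/5$ with at most $2^t$ centres.

The examples in $T_0$ carry at most $t$ functions in total. For each such function $g$, choose $\bar g\in V_{X_0}$ so that $P\bar g$ is the orthogonal projection of $Pg$ onto $PV_{X_0}$. Let $W$ be the span of the differences $g-\bar g$. Then

$$\dim W\le t,\qquad V_Y=V_{X_0}+W,\qquad PW\perp PV_{X_0}.$$

For a bad set $T$, write $f_T=v+w$ with $v\in V_{X_0}$ and $w\in W$. Orthogonality gives $\|Pv\|\le\|Pf_T\|\le\Lambda$. Hence $v\in\mathcal F_{X_0}$, and some centre $c$ of the cover satisfies $|v(x_i)-c_i|\le\gamma_0/5$ for all $i\notin T_0$.

For this centre, consider the $m$ affine functions on $W$ given by

$$\ell_i(w):=y_i\big(c_i+w(x_i)-b\big)-\gamma_0/2,\qquad i\notin T_0 .$$

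If $i\in T\setminus T_0$, then $f_T$ errs at $z_i$, and so $\ell_i(w)\le\gamma_0/5-\gamma_0/2<0$. If $i\notin T\cup T_0$ is not a margin error of $f_T$, then $\ell_i(w)\ge\gamma_T-\gamma_0/5-\gamma_0/2>0$. The second case covers all but at most $2t$ of the indices. Thus $T\setminus T_0$ is shallow in the sense of Proposition 2, where we add dummy variables if $\dim W<t$.

There are at most $2^t$ choices for $c$ and at most $2^t$ choices for $T\cap T_0$. The number of bad sets is therefore at most

$$4^t\cdot2\cdot64^t(6em/t)^{t/2}\le M^t,\qquad M:=512\sqrt{6em/t}.$$

By Proposition 1, all admissible pairs have $R'(f)\le C\sqrt{t/m}$, except with probability $4^{-t}$. These probabilities sum to less than $\delta$ over all $t\ge\log(2/\delta)$. Every pair $(f,\gamma)$ is admissible for $t=\tau$, and (7) is trivial if $\tau>m$. ∎

Corollary 1 shows that (7) cannot be improved in two respects. Let $m'/m$ tend to a positive constant and take $\delta=1/(3m+3)$, so that the entropy and confidence terms are $o(m)$.

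- The case $\nu=2$ shows that the coefficient 1 in front of $p$ is optimal.
- The case $\nu=1$ shows that the error can be nearly twice the fraction of margin errors. So even with one function per point, there is no bound of the familiar form $R(f)\le k_\gamma(f)/m+o(1)$ for $U+\log(1/\delta)=o(m)$.

The other two regularizers allow an expansion to be split without increasing the penalty of either part. This restores a nearly linear rate.

**Theorem 3** *Consider weight decay or sparsity regularization with any centred dictionary. With probability at least $1-\delta$, all $f\in\mathcal F_X$ and all $\gamma>0$ satisfy*

$$R(f)\le C\,\frac{\tau\log(2\tau)}m. \tag{8}$$

*The constant does not depend on the number of functions per example.*

**Proof** Let $Z'$ contain all examples. Fix $t$ and $Y$, and suppose that the family $\mathcal T$ of bad sets is nonempty. Write $\mathcal T_S:=\{T\in\mathcal T:T\supseteq S\}$. With $\kappa$ as in Proposition 3, choose $S$ to maximize $(2\kappa)^{|S|}|\mathcal T_S|$. Then $|\mathcal T|\le(2\kappa)^t|\mathcal T_S|$. We claim that

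$$|\mathcal T_S|\le2\cdot64^t. \tag{9}$$

This is clear if $|S|=t$, so let $|S|<t$. Let $\gamma_*$ be a median of the margins $\gamma_T$ over $T\in\mathcal T_S$. Let $\mathcal T^-$ and $\mathcal T^+$ consist of the members with $\gamma_T\le\gamma_*$ and with $\gamma_T\ge\gamma_*$, respectively. Each contains at least half of $\mathcal T_S$.

By the maximality of $S$, every nonempty $S'$ disjoint from $S$ satisfies

$$|\mathcal T_{S\cup S'}|\le(2\kappa)^{-|S'|}|\mathcal T_S|\le\kappa^{-|S'|}|\mathcal T^-| .$$

Proposition 3, applied to $\{T\setminus S:T\in\mathcal T^-\}$, yields $T_0,T_1\in\mathcal T^-$ with $T_0\cap T_1=S$.

Now let $T\in\mathcal T^+$. The expansion $f_T$ uses no functions from the examples in $S$. Split it into the terms from examples outside $T_0$ and the terms from examples in $T_0\setminus S$. The first part belongs to $\mathcal F_{Y\setminus T_0}$, and the second to $\mathcal F_{Y\setminus T_1}$. Add the covers of these two models. On the indices outside $T_0\cup T_1$, the values of $f_T$ are then within $2\gamma_*/5$ of one of at most $4^t$ vectors $c$.

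For this $c$, put

$$N(c):=\{i\notin T_0\cup T_1:\ y_i(c_i-b)<\gamma_*/2\}.$$

The set $N(c)$ contains $T\setminus(T_0\cup T_1)$, and its other elements are margin errors of $f_T$. Hence $|N(c)|\le2t$. So $T$ is a subset of $N(c)\cup T_0\cup T_1$, which has at most $4t$ elements. It follows that $|\mathcal T^+|\le4^t\cdot16^t$, which proves (9).

Consequently $|\mathcal T|\le(256\kappa)^t$. Apply Proposition 1 and sum over $t$ as in the preceding proof. ∎

## 7 DISCUSSION

The three regularizers of [16] behave differently once the basis is placed at the data. For weight decay and sparsity regularization, the rate (1) remains valid for arbitrary functions. For regularization networks that fit the sample with a margin, an observed entropy of $o(m)$ guarantees vanishing error with one function per point, and fails to do so with two. None of this contradicts [16] for a basis fixed in advance, or for SV machines. It does show that near-duplicate functions cannot in general be ignored: they may produce identical columns in the design matrix and still act through $Q$.

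The closest geometric result known to us is due to Wagner and Welzl [17]. They use the Upper Bound Theorem circle of ideas to limit the probability that independent vectors from an absolutely continuous distribution have a positive linear dependence. This corresponds to bumps of disjoint support under exact linear constraints. Theorem 2 allows arbitrary overlapping functions and arbitrary quadratic penalties, and it uses observed entropy in place of dimension.

Our example is a worst case. Its dictionary depends on $m$, and its margin is only guaranteed to be $\exp(-O(\sqrt{m\log m}))$ times the largest singular value. Two quantitative questions remain open. With one function per point, we do not know whether the square root in (7) is necessary. With two, we do not know whether a bound of order $U^2/m$, up to logarithms, holds in general.

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3):795–815, 2021.

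[2] A. Antos, B. Kégl, T. Linder, and G. Lugosi. Data-dependent margin-based generalization bounds for classification. *JMLR*, 3:73–98, 2002.

[3] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optimization*, 19(3):1211–1230, 2008.

[4] A. Cannon, J. M. Ettinger, D. Hush, and C. Scovel. Machine learning with data dependent hypothesis classes. *JMLR*, 2:335–358, 2002.

[5] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[6] D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Hypothesis set stability and generalization. In *Advances in Neural Information Processing Systems 32*, 2019.

[7] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194(2):475–495, 2021.

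[8] D. Gale. Neighborly and cyclic polytopes. In *Proc. Symposia in Pure Mathematics*, volume 7, pages 225–232, 1963.

[9] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[10] R. Herbrich and R. C. Williamson. Algorithmic luckiness. *JMLR*, 3:175–212, 2002.

[11] M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

[12] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

[13] S. Mendelson and P. Philips. On the importance of small coordinate projections. *JMLR*, 5:219–238, 2004.

[14] R. Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Computational Geometry*, 5:115–116, 1995.

[15] J. Shawe-Taylor and R. C. Williamson. Generalization performance of classifiers in terms of observed covering numbers. In *Proc. EUROCOLT'99*, 1999.

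[16] A. J. Smola, J. Shawe-Taylor, B. Schölkopf, and R. C. Williamson. The entropy regularization information criterion. In *Advances in Neural Information Processing Systems 12*, 2000.

[17] U. Wagner and E. Welzl. A continuous analogue of the upper bound theorem. *Discrete & Computational Geometry*, 26:205–219, 2001.

[18] Q. Wu and D.-X. Zhou. Learning with sample dependent hypothesis spaces. *Computers & Mathematics with Applications*, 56:2896–2907, 2008.
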